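\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathcal{N}_n(\alpha,\beta)}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Worst-case singular values of matrices that are Nekrasov by rows and by columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an $n\times n$ matrix such that $A$ and $A^T$ are Nekrasov matrices, with dominance margins at least $\alpha$ and $\beta$, respectively. We prove that the best possible lower bound for its smallest singular value in terms of these data is $\max\{\alpha,\beta\}/n$. The bound that Orera and Pe\~na derived from scaling matrices guarantees, with optimal parameters, $\sqrt{\alpha\beta}/n$ and, for $n\ge4$, no more than $\sqrt{\alpha\beta/(n(n-2))}$. We also prove that the $k$th smallest singular value is at least $k\max\{\alpha,\beta\}/(2n)$, which is optimal within a factor $4$, and that Varah's bound $\sqrt{\alpha\beta}$ remains valid for the harmonic mean of the singular values. Finally, we determine the worst case of every Ky Fan norm of $A^{-1}$, up to absolute constants, for all $n$, $\alpha$ and $\beta$.
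\end{abstract}
\end{frontmatter}

\section{Introduction}

Lower bounds for singular values are used to estimate condition numbers and distances to matrices of lower rank. A classical one is due to Varah \cite{Varah}. If a matrix $A$ is strictly diagonally dominant (SDD) with $|a_{ii}|-\sum_{j\ne i}|a_{ij}|\ge\alpha>0$ for all $i$, then $\|A^{-1}\|_\infty\le1/\alpha$. If $A^T$ also satisfies this condition with $\beta$ in place of $\alpha$, then all the singular values of $A$ are at least $\sqrt{\alpha\beta}$.

Nekrasov matrices form a wider class. For a complex matrix $A=(a_{ij})_{1\le i,j\le n}$ without zero diagonal entries, put
\[
h_i(A):=\sum_{j<i}|a_{ij}|\frac{h_j(A)}{|a_{jj}|}+\sum_{j>i}|a_{ij}|,\qquad \Delta_i(A):=|a_{ii}|-h_i(A),
\]
for $i=1,\ldots,n$. Then $A$ is a {\it Nekrasov matrix} if all the {\it margins} $\Delta_i(A)$ are positive. Many upper bounds for $\|A^{-1}\|_\infty$ are known for these matrices (see \cite{CDDL,K,K19,LPGL}). Orera and Pe\~na \cite{OP} obtained a family of such bounds by constructing diagonal matrices $S$, depending on $n$ parameters, for which $AS$ is SDD. Applying them to $A$ and $A^T$, they bounded the smallest singular value of a matrix that is Nekrasov by rows and by columns (Corollary 4.3 of \cite{OP}). They left open how the parameters should be chosen.

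This paper studies how far that extension of Varah's result can be improved, by a better choice of the parameters or by any other method. We measure a bound by what it guarantees on the class
\[
\NN:=\{A\in\mathbb{C}^{n\times n}:\ \Delta_i(A)\ge\alpha,\ \Delta_i(A^T)\ge\beta\ \text{ for all } i\},\qquad\alpha,\beta>0.
\]
We know of no earlier sharpness result for the singular values in this class, and of no earlier bound that distinguishes among its small singular values. Since transposition interchanges $\alpha$ and $\beta$, {\it we assume from now on that $\alpha\ge\beta$}, and we write $\rho:=\alpha/\beta\ge1$.

Section 2 derives a factorization of $A^{-1}$ for $A\in\NN$. Section 3 proves that the infimum of the smallest singular value over $\NN$ is exactly $\alpha/n$. It also shows that, for $n\ge4$, the infimum of the optimized bound of \cite{OP} lies between $\sqrt{\alpha\beta}/n$ and $\sqrt{\alpha\beta/(n(n-2))}$. So the worst-case guarantee of that bound can be improved by essentially the factor $\sqrt\rho$, and by no more. Section 4 shows that the infimum of the $k$th smallest singular value lies between $k\alpha/(2n)$ and $\alpha/\lfloor n/k\rfloor$, and that the harmonic mean of the singular values is at least $\sqrt{\alpha\beta}$. Section 5 proves that the supremum of the sum of the $k$ largest singular values of $A^{-1}$ is, up to absolute constants,
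\[
\frac n\alpha\,\sqrt{\log(2k)\,\log\Big(1+\frac{\min\{\rho,k\}}{\log(2k)}\Big)} .
\]
Thus the smaller margin $\beta$ does not affect the worst-case order of any single singular value, but it does affect that of these sums.

Let us fix some notation. We write $N:=\{1,\ldots,n\}$ and $\one:=(1,\ldots,1)^T$, and $\log$ is the logarithm to base $2$. Absolute values and inequalities of matrices are entrywise. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, completed with zeros. We denote the Ky Fan norms by $\|B\|_{(k)}:=\sum_{i\le k}\sigma_i(B)$, the trace norm by $\|B\|_*:=\sum_i\sigma_i(B)$ and the Frobenius norm by $\|B\|_F$. We shall use three standard facts (see Chapter 3 of \cite{HJ}): $\|BC\|_*\le\|B\|_F\|C\|_F$; $\sigma_{i+j}(B+C)\le\sigma_i(B)$ if ${\rm rank}\,C\le j$; and passing to a submatrix does not increase any $\sigma_i$.

\section{Triangular factors}

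We start with the behavior of the margins under Gaussian elimination. Results of this kind are known (see \cite{LZZT}, and \cite{P} for diagonally dominant triangular factors). We include a proof of the form that we need.

\begin{lemma}\label{ldu}
A Nekrasov matrix $A$ has a factorization $A=LDU$, with $L$ unit lower triangular, $D={\rm diag}(d_i)_{i=1}^n$ and $U=(u_{ij})$ unit upper triangular, such that
\[
|d_i|\Big(1-\sum_{j>i}|u_{ij}|\Big)\ge\Delta_i(A),\qquad i\in N.
\]
\end{lemma}

\begin{proof}
Let $B=(b_{ij})_{2\le i,j\le n}$ be the Schur complement of $a_{11}$, so that $b_{ij}=a_{ij}-a_{i1}a_{1j}/a_{11}$. Put $t_i:=h_i(A)/|a_{ii}|<1$ and $c_{ij}:=|a_{i1}a_{1j}/a_{11}|$, and note that $\sum_{j\ge2}c_{ij}=|a_{i1}|t_1$. We claim that $\Delta_i(B)\ge\Delta_i(A)$ and $h_i(B)/|b_{ii}|\le t_i$ for $i=2,\ldots,n$. If this holds for the indices less than $i$, then
\[
h_i(B)\le\sum_{2\le j<i}(|a_{ij}|+c_{ij})t_j+\sum_{j>i}(|a_{ij}|+c_{ij})\le h_i(A)-c_{ii}.
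\]
Since $|b_{ii}|\ge|a_{ii}|-c_{ii}$, we get $\Delta_i(B)\ge\Delta_i(A)>0$ and
\[
\frac{h_i(B)}{|b_{ii}|}\le\frac{h_i(A)-c_{ii}}{|a_{ii}|-c_{ii}}\le t_i .
\]
Hence the elimination can be completed, and the margins never decrease. The $i$th row of $DU$ is the first row of the Schur complement obtained after $i-1$ steps, and the margin of that first row is $|d_i|(1-\sum_{j>i}|u_{ij}|)$.
\end{proof}

\begin{lemma}\label{entries}
If $P\ge0$ is strictly lower triangular and its column sums are at most $1$, then all the entries of $(I-P)^{-1}$ lie in $[0,1]$.
\end{lemma}

\begin{proof}
The matrix $X:=(I-P)^{-1}=\sum_{t\ge0}P^t$ is nonnegative and unit lower triangular. From $X=I+XP$ we get $x_{vj}=\sum_{i>j}x_{vi}p_{ij}$ for $j<v$. So $x_{vj}\le1$ by downward induction on $j$.
\end{proof}

The next result is the only information on $\NN$ that our upper bounds for $A^{-1}$ require.

\begin{theorem}\label{fact}
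Let $A\in\NN$. Then $\alpha A^{-1}=RY$ with $Y=(I-Q)^{-1}$, where $Q=(q_{vj})$ is strictly lower triangular and $|Q|$ has column sums at most $1$. Moreover, there are $\mu_1,\ldots,\mu_n\in(0,1]$ such that $R=(r_{iv})$ and $\bar Y=(\bar y_{vj}):=(I-|Q|)^{-1}\ge|Y|$ satisfy
\begin{align}
|r_{iv}|&\le\mu_v,& \sum_{v\in N}|r_{iv}|&\le1, \label{R}\\
\bar y_{vj}&\le1,& \sum_{v\in N}\mu_v\bar y_{vj}&\le\rho. \label{Y}
\end{align}
\end{theorem}

\begin{proof}
With the factorization of Lemma \ref{ldu}, take $R:=\alpha(DU)^{-1}$, $Q:=I-L$ and $\mu_v:=\alpha/|d_v|\le1$. The matrix $DU$ is SDD with margins at least $\alpha$, and so $\|R\|_\infty\le1$ by Varah's bound. Lemma \ref{entries}, applied to $|I-U|^T$, shows that the entries of $U^{-1}$ have modulus at most $1$. This proves \eqref{R}.

The $LDU$ factorization is unique and $A^T=U^TDL^T$. So Lemma \ref{ldu}, applied to $A^T$, gives $1-\sum_v|q_{vj}|\ge\beta/|d_j|=\mu_j/\rho$, that is,
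\[
(\mu_1,\ldots,\mu_n)\le\rho\,\one^T(I-|Q|).
\]
Multiplying by $\bar Y\ge0$ we obtain the second inequality of \eqref{Y}. The first one follows from Lemma \ref{entries}.
\end{proof}

\section{Bounding $\sigma_n(A)$}

We first bound the entries of the inverse using only the larger margin.

\begin{theorem}\label{small}
If $A\in\NN$, then all the entries of $A^{-1}$ have modulus at most $1/\alpha$. Consequently,
\begin{equation}\label{smalleq}
\|A^{-1}\|_p\le\frac n\alpha\quad(1\le p\le\infty),\qquad \sigma_n(A)\ge\frac\alpha n .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{R} and \eqref{Y}, $|(RY)_{ij}|\le\sum_v|r_{iv}|\le1$. Hence $\|A^{-1}\|_p\le\|\one\one^T\|_p/\alpha=n/\alpha$.
\end{proof}

Although $\beta$ does not appear in \eqref{smalleq}, the hypothesis on $A^T$ is needed: both margins of $\left(\begin{smallmatrix}\alpha&0\\K&\alpha\end{smallmatrix}\right)$ equal $\alpha$ for every $K$. The following family will show that \eqref{smalleq} cannot be improved.

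\begin{example}\label{tri}
Let $n\ge2$ and let $K$ be large. Starting from $g_1=\bar g_1=0$, define for $i=1,\ldots,n-1$
\begin{align*}
b_i&:=K^i-g_i-\alpha,& c_i&:=K^i-\bar g_i-\beta,\\
g_{i+1}&:=c_i(1-\alpha K^{-i}),& \bar g_{i+1}&:=b_i(1-\beta K^{-i}),
\end{align*}
and consider the tridiagonal matrix
\[
A_K:=\begin{pmatrix}
K&-b_1&&&\\
-c_1&K^2&-b_2&&\\
&\ddots&\ddots&\ddots&\\
&&-c_{n-2}&K^{n-1}&-b_{n-1}\\
&&&-c_{n-1}&g_n+\alpha
\end{pmatrix}.
\]
By induction, $g_i,\bar g_i=O(K^{i-1})$ and $b_i/K^i,\,c_i/K^i\to1$ as $K\to\infty$. For large $K$ and $i<n$, induction also gives $h_i(A_K)=g_i+b_i=K^i-\alpha$ and $h_i(A_K^T)=\bar g_i+c_i=K^i-\beta$. Moreover, $h_n(A_K)=g_n$ and $h_n(A_K^T)=\bar g_n$. From
\begin{equation}\label{g}
g_{i+1}=c_i-\alpha+o(1),\qquad \bar g_{i+1}=b_i-\beta+o(1)
\end{equation}
we get $g_{i+1}-\bar g_{i+1}=g_i-\bar g_i+o(1)$. So $g_n-\bar g_n\to0$, and $g_n=\bar g_n$ if $\alpha=\beta$. Therefore $\Delta_n(A_K^T)=\alpha+g_n-\bar g_n\ge\beta$ for large $K$. Thus $A_K\in\NN$, and the least margins of $A_K$ and $A_K^T$ are exactly $\alpha$ and $\beta$.
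\end{example}

\begin{theorem}\label{sharp}
The matrices of Example \ref{tri} satisfy $A_K^{-1}\to\one\one^T/\alpha$ as $K\to\infty$. Hence, for all $n\ge1$, $\alpha\ge\beta>0$ and $1\le p\le\infty$,
\[
\sup_{A\in\NN}\|A^{-1}\|_p=\frac n\alpha,\qquad \inf_{A\in\NN}\sigma_n(A)=\frac\alpha n .
\]
\end{theorem}

\begin{proof}
Fix $j$ and let $x$ be the $j$th column of $A_K^{-1}$. It is bounded as $K\to\infty$, by Theorem \ref{small}. For $i<n$ we have $(A_Kx)_i/K^i\to0$, which gives $x_i-x_{i+1}\to0$. By \eqref{g} and $g_n-\bar g_n\to0$, the vector of column sums satisfies
\[
\one^TA_K\to(\beta,0,\ldots,0,\alpha-\beta).
\]
So $1=\one^TA_Kx=\beta x_1+(\alpha-\beta)x_n+o(1)$, and we conclude that $x\to\one/\alpha$. The two equalities now follow from Theorem \ref{small}. For $n=1$, take $A=(\alpha)$.
\end{proof}

Let us compare these values with the bounds of \cite{OP}. Given a Nekrasov matrix $A$, consider parameters $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$ such that
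\begin{equation}\label{adm}
\epsilon_1\ge0,\quad 0\le\epsilon_i\le\Delta_i(A)\ \ (i\ge2),\quad s_i:=\frac{h_i(A)+\epsilon_i}{|a_{ii}|}>0\ \ (i\in N).
\end{equation}
These conditions cover all the scaling matrices $S={\rm diag}(s_i)_{i=1}^n$ of Theorems 2.1 and 2.2 of \cite{OP}. We have $|a_{ii}|s_i-\sum_{j\ne i}|a_{ij}|s_j=\epsilon_i-w_i+p_i$, where
\[
w_i:=\sum_{j<i}|a_{ij}|\frac{\epsilon_j}{|a_{jj}|},\qquad p_i:=\sum_{j>i}|a_{ij}|\frac{\Delta_j(A)-\epsilon_j}{|a_{jj}|}\ge0 .
\]
Taking the supremum over \eqref{adm}, define
\[
\gamma(A):=\sup_\epsilon\frac{\min_{i}(\epsilon_i-w_i+p_i)}{\max_i s_i},\qquad \Gamma(A):=\sqrt{\gamma(A)\gamma(A^T)},
\]
the latter when $A^T$ is also Nekrasov. Varah's bound for $AS$ gives $\|A^{-1}\|_\infty\le1/\gamma(A)$, and therefore $\sigma_n(A)\ge\Gamma(A)$. No choice of the parameters in Theorem 3.2 and Corollary 4.3 of \cite{OP} gives better bounds than these two.

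\begin{theorem}\label{op}
For $n\ge4$ and $\alpha\ge\beta>0$,
\[
\frac{\sqrt{\alpha\beta}}n\le\inf_{A\in\NN}\Gamma(A)\le\sqrt{\frac{\alpha\beta}{n(n-2)}} .
\]
The first inequality holds for every $n$.
\end{theorem}

\begin{proof}
Let $A\in\NN$ and let $P$ be the strictly lower triangular matrix with entries $|a_{ij}|/|a_{jj}|$, $i>j$. Its $j$th column sum is at most $h_j(A^T)/|a_{jj}|<1$. By Lemma \ref{entries}, $z:=(I-P)^{-1}\one$ satisfies $1\le z_i\le n$. Choose
\begin{equation}\label{choice}
\epsilon:=\tau z,\qquad \tau:=\min_{i\in N}\frac{\Delta_i(A)}{z_i}\ge\frac\alpha n .
\end{equation}
Then \eqref{adm} holds, $s_i\le1$ and $\epsilon_i-w_i=\tau$ for all $i$. So $\gamma(A)\ge\tau\ge\alpha/n$. In the same way, $\gamma(A^T)\ge\beta/n$.

For the second inequality we use Example \ref{tri}. By Theorem \ref{sharp}, $\gamma(A_K)\le1/\|A_K^{-1}\|_\infty\to\alpha/n$. Now take any parameters \eqref{adm} for $A_K^T$. Put $\xi:=\min_i(\epsilon_i-w_i+p_i)$ and $\theta:=\min_{i<n}b_i/K^i$, so that $\theta\to1$. For $i\le n-2$ we have
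\[
p_i=\frac{c_i(\beta-\epsilon_{i+1})}{K^{i+1}}\le\frac\beta K,\qquad w_i\ge\theta\epsilon_{i-1},
\]
with $\epsilon_0:=0$. Hence $\epsilon_i\ge\theta\epsilon_{i-1}+\xi-\beta/K$. Since $n-2\ge2$, it follows that
\[
\beta\ge\epsilon_{n-2}\ge(1+\theta+\cdots+\theta^{n-3})(\xi-\beta/K).
\]
Also $\max_is_i\ge s_1\ge1-\beta/K$. These estimates are uniform in $\epsilon$, and so $\limsup_{K\to\infty}\gamma(A_K^T)\le\beta/(n-2)$.
\end{proof}

The parameters \eqref{choice} are allowed by Theorem 2.1 of \cite{OP} and cost $O(n^2)$ operations. The number $1/\tau$ is Kolotilina's bound \cite{K} for $\|A^{-1}\|_\infty$, so the limitation in Theorem \ref{op} applies to that bound too. If $\alpha=\beta$, the choice \eqref{choice} is optimal in the worst case among all possible bounds. If $\rho$ is large, no choice is. This also happens for the infinity norm: when $n\ge4$ and $K\to\infty$, the best scaling bound for the inverse of $A_K^T$ is at least $(n-2)/\beta-o(1)$, whereas the norm itself is at most $n/\alpha$.

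These comparisons concern the worst case, and for a particular matrix $\Gamma(A)$ can exceed $\alpha/n$. For the test matrix $A_4$ of \cite{OP}, \eqref{smalleq} gives $0.45$, while the bound reported there is $0.8680$. In practice one should take the larger of the two.

\section{Bounds for the other singular values}

By Theorem \ref{sharp}, one singular value can be as small as about $\alpha/n$. We now show that only a few can be of that order. The proof adapts the idea of cutting a graph into pieces of small mass, which is used to estimate approximation numbers on metric graphs (cf. \cite{S}).

\begin{theorem}\label{kth}
Let $k\in N$, $k_1:=\lfloor(k+1)/2\rfloor$ and $k_2:=\lceil(k+1)/2\rceil$. Then
\[
\frac{k\alpha}{2n}\le\frac{\sqrt{k_1k_2}\,\alpha}{n}\le\inf_{A\in\NN}\sigma_{n-k+1}(A)\le\frac{\alpha}{\lfloor n/k\rfloor}\le\frac{2k\alpha}n .
\]
\end{theorem}

\begin{proof}
The first and last inequalities are elementary. Let $A\in\NN$ and write $\alpha A^{-1}=RY$ as in Theorem \ref{fact}. We define numbers $m_v$ and a set $Z\subseteq N$ successively for $v=1,\ldots,n$ by
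\[
m_v:=1+\sum_{j<v,\ j\notin Z}|q_{vj}|m_j,\qquad v\in Z\iff m_v>n/k_1 .
\]
Summing over $v$ gives $\sum_vm_v\le n+\sum_{j\notin Z}m_j$. So $\sum_{v\in Z}m_v\le n$, and $Z$ has at most $k_1-1$ elements.

Let $E$ be the diagonal matrix with zeros in the positions of $Z$ and ones in the others, and let $Y_0:=(I-QE)^{-1}$. Then
\[
Y-EY_0=Y\big[(I-QE)-(I-Q)E\big]Y_0=Y(I-E)Y_0
\]
has rank at most $k_1-1$. We also have $|Y_0|\le(I-|Q|E)^{-1}$. This last matrix has row sums $m_v$, and its entries are at most $1$ by Lemma \ref{entries}. Thus every row of $EY_0$ has Euclidean norm at most $\sqrt{n/k_1}$. By \eqref{R}, so has every row of $REY_0$. Since $k=k_2+(k_1-1)$,
\[
\frac\alpha{\sigma_{n-k+1}(A)}=\sigma_k(RY)\le\sigma_{k_2}(REY_0)\le\frac{\|REY_0\|_F}{\sqrt{k_2}}\le\frac n{\sqrt{k_1k_2}} .
\]

For the third inequality, take a direct sum of $k$ matrices of Example \ref{tri} whose orders are at least $\lfloor n/k\rfloor$ and add up to $n$, using $(\alpha)$ for a block of order $1$. It belongs to $\NN$. By Theorem \ref{sharp}, each block has a singular value at most $\alpha/\lfloor n/k\rfloor+o(1)$.
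\end{proof}

Varah's bound $\sqrt{\alpha\beta}$ fails for $\sigma_n(A)$ on $\NN$ as soon as $n>\sqrt\rho$. It still holds on average, with no loss in the constant.

\begin{theorem}\label{harm}
If $A\in\NN$, then the harmonic mean of its singular values satisfies
\[
\frac{n}{\sum_{i=1}^n1/\sigma_i(A)}=\frac n{\|A^{-1}\|_*}\ge\sqrt{\alpha\beta}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda:={\rm diag}(\sqrt{\mu_v})_{v=1}^n$. By \eqref{R} and \eqref{Y}, $\|R\Lambda^{-1}\|_F^2\le n$ and $\|\Lambda Y\|_F^2\le n\rho$. Hence $\alpha\|A^{-1}\|_*\le n\sqrt\rho$.
\end{proof}

\begin{corollary}\label{equal}
Every $A\in\NN$ satisfies $\sigma_{n-k+1}(A)\ge k\sqrt{\alpha\beta}/n$ for all $k\in N$. If $\alpha=\beta$, this bound is best possible whenever $k$ divides $n$, and Theorem \ref{harm} is best possible for every $n$.
\end{corollary}

\begin{proof}
Use $k\sigma_k(A^{-1})\le\|A^{-1}\|_*$ and Theorem \ref{harm}. The two optimality claims follow from Theorems \ref{kth} and \ref{sharp}, respectively.
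\end{proof}

\section{Bounds for the Ky Fan norms}

Theorem \ref{kth} bounds the Schatten $p$-norm of $A^{-1}$ by $2(\sum_{i\ge1}i^{-p})^{1/p}\,n/\alpha$ for each $p>1$, and $n/\alpha$ is the right order by Theorem \ref{sharp}. One might expect the same order for the trace norm, with $\alpha$ replacing $\sqrt{\alpha\beta}$ in Theorem \ref{harm}. The next result shows that this is false and gives the correct order.

\begin{theorem}\label{kyfan}
Let $k\in N$, $\alpha\ge\beta>0$, $\lambda:=\log(2k)$ and
\[
F:=\sqrt{\lambda\,\log\Big(1+\frac{\min\{\rho,k\}}\lambda\Big)} .
\]
Then
\[
\frac1{600}\,\frac{nF}\alpha\le\sup_{A\in\NN}\|A^{-1}\|_{(k)}\le8\,\frac{nF}\alpha .
\]
\end{theorem}

We have $1\le\lambda\le k$, and $\log(1+x)\ge x$ on $[0,1]$. We also have $\lambda^2\le8k$, and so $(1+k/\lambda)^4\ge16k^2/\lambda^2\ge2k$. These facts give
\begin{equation}\label{F}
1\le F\le\lambda,\qquad F\ge\sqrt\rho\ \text{ if }\rho\le\lambda,\qquad F\ge\lambda/2\ \text{ if }\rho\ge k .
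\end{equation}

Both parts of the proof use rooted forests. For a vertex $j$, let $\mathcal P(j)$ be the set formed by $j$ and its ancestors. The {\it ancestor matrix} $T$ has $(v,j)$ entry $1$ if $v\in\mathcal P(j)$, and $0$ otherwise. Two special cases are known: the factorization norm $\gamma_2$ of $T$, which is a maximum of weighted trace norms, grows logarithmically for a path \cite{M} and like the square root of the depth for a complete binary tree \cite{GKKMW}. Our lower bound combines these two examples. Our upper bound builds on heavy paths with weight-biased subdivisions, due to Sleator and Tarjan \cite{ST} (see \cite{BBGS} for a related use of heavy paths).

\begin{lemma}\label{forest}
Let $T$ be the ancestor matrix of a forest on $N$, let $\mu_v\in(0,1]$ for $v\in N$, and let the $n\times n$ matrix $R$ satisfy \eqref{R}. Put $\delta(j):=\sum_{v\in\mathcal P(j)}\mu_v$ and $\bar\delta:=\frac1n\sum_j\delta(j)$. Then, for $k\in N$, $\lambda=\log(2k)$ and every integer $b\ge0$,
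\[
\|RT\|_{(k)}\le n+n\sqrt{(b+2)\big(2b+6\lambda+2+4\cdot2^{-b}\bar\delta\big)} .
\]
\end{lemma}

\begin{proof}
Let $\omega(v)$ be the sum of row $v$ of $T$, that is, the size of the subtree rooted at $v$. Call $v$ {\it heavy} if $\omega(v)>n/k$. The ancestors of a heavy vertex are heavy. Write $T=T'+T''$, where $T''$ retains the rows of the heavy vertices and $T'$ the others. By \eqref{R}, the rows of $RT'$ have Euclidean norm at most $\sqrt{n/k}$. So $\|RT'\|_{(k)}\le\sqrt k\,\|RT'\|_F\le n$. It remains to bound $\|RT''\|_*$.

{\it Step 1: nested partitions.} For $t=0,\ldots,b$, give each heavy vertex $v$ the $t$-label
\[
\big(\lfloor2^t\log\omega(v)\rfloor,\ \lfloor2^{t-b}\delta(v)\rfloor\big).
\]
Keep only the edges that join heavy vertices with equal $t$-labels, and call the resulting connected components of heavy vertices {\it $t$-cells}. The $(t+1)$-label determines the $t$-label, and so each $t$-cell is a union of $(t+1)$-cells.

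A child $c$ of $v$ in the $0$-cell of $v$ has $\omega(c)>\omega(v)/2$, so there is at most one such child. Hence every cell is a path directed towards a root, and both components of the labels are monotone along it. Within a $t$-cell, each component of the $(t+1)$-label takes at most two values. Therefore a $t$-cell contains at most three $(t+1)$-cells. Finally, $\delta$ varies by less than $1$ on a $b$-cell $C$, and so $\sum_{v\in C}\mu_v<2$.

{\it Step 2: decomposition of a path.} Fix $j$. If $\mathcal P(j)$ has heavy vertices, the $0$-cells divide them into consecutive segments $I_1,\ldots,I_M$, numbered towards the root. Along these vertices, the first component of the $0$-label changes at most $\log k+1=\lambda$ times, and the second at most $2^{-b}\delta(j)$ times. Thus
\begin{equation}\label{M}
M\le\lambda+1+2^{-b}\delta(j).
\end{equation}

Each $I_h$ is the part of a $0$-cell that goes from some vertex $v$ to the end nearest the root. If it is the whole $0$-cell, we select that cell. Otherwise, let $c$ be the child of $v$ in the $0$-cell. For each $t\in\{1,\ldots,b\}$ such that $c$ and $v$ lie in a common $(t-1)$-cell, we select the $t$-cells contained both in that cell and in $I_h$. There are at most two for each $t$, because the one containing $c$ is not selected. The selected cells are disjoint, and they cover $I_h$ except for a remainder contained in a single $b$-cell. In particular, at most $2b+2$ cells are selected for $I_1$.

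For $h\ge2$ we need a better count. Let $u$ be the last vertex of $I_{h-1}$, which is a child of $v$, and put $\kappa_h:=\log(\omega(v)/\omega(u))>0$. If $c$ exists, then $c\ne u$, and so $\omega(c)\le\omega(v)-\omega(u)$. Hence
\[
\log\omega(v)-\log\omega(c)\ge-\log(1-2^{-\kappa_h})\ge2^{-\kappa_h}.
\]
So $c$ and $v$ have different $t$-labels when $t\ge\kappa_h$. In all cases, at most $2\lceil\kappa_h\rceil\le2\kappa_h+2$ cells are selected for $I_h$. Along the heavy part of $\mathcal P(j)$, $\omega$ increases and stays in $(n/k,n]$, so that $\sum_{h\ge2}\kappa_h\le\log k=\lambda-1$. Altogether we have selected at most $2b+2(\lambda-1)+2M$ cells, and the sum of $\mu_v$ over the remainders is at most $2M$.

{\it Step 3: factorization.} Consider vectors with one coordinate for each pair $(t,C)$, where $C$ is a $t$-cell, and one for each vertex. Let $x_i$ have the entry $\sum_{v\in C}r_{iv}$ at $(t,C)$ and the entry $r_{iv}/\sqrt{\mu_v}$ at $v$. Let $y_j$ have the entry $1$ at the pairs selected for $j$, the entry $\sqrt{\mu_v}$ at the vertices $v$ of its remainders, and zeros elsewhere. Then $(RT'')_{ij}=x_i^Ty_j$. By \eqref{R}, each of the $b+1$ levels contributes at most $1$ to $\|x_i\|_2^2$, and so do the vertex coordinates together. Using also Step 2 and \eqref{M}, we get
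\[
\|x_i\|_2^2\le b+2,\qquad\|y_j\|_2^2\le2b+6\lambda+2+4\cdot2^{-b}\delta(j).
\]
The result follows from $\|RT''\|_*^2\le\sum_i\|x_i\|_2^2\,\sum_j\|y_j\|_2^2$.
\end{proof}

\begin{proof}[Proof of the upper bound of Theorem \ref{kyfan}]
Let $A\in\NN$. If $\rho\le\lambda$, then Theorem \ref{harm} and \eqref{F} give $\alpha\|A^{-1}\|_{(k)}\le n\sqrt\rho\le nF$. If $\rho\ge k$, then Theorem \ref{kth} and \eqref{F} give
\[
\alpha\|A^{-1}\|_{(k)}\le2n\sum_{i\le k}\frac1i\le2n\lambda\le4nF.
\]

Assume now that $\lambda<\rho<k$, and write $\alpha A^{-1}=RY$ as in Theorem \ref{fact}. We build a random forest on $N$. Independently for each $j$, let $v$ be the parent of $j$ with probability $|q_{vj}|$, and let $j$ be a root with the remaining probability. Let $\tilde Q$ have $(v,j)$ entry $q_{vj}/|q_{vj}|$ if $v$ is the parent of $j$, and $0$ otherwise. The ancestor matrix of this forest is $T=(I-|\tilde Q|)^{-1}$.

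The columns of $\tilde Q$ are independent, $\mathbb E\,\tilde Q=Q$ and $\mathbb E\,|\tilde Q|=|Q|$. By strict triangularity, each entry of $(I-\tilde Q)^{-1}=\sum_t\tilde Q^t$ is a sum of products of entries from distinct columns. Therefore
\[
\mathbb E\,(I-\tilde Q)^{-1}=Y,\qquad\mathbb E\,T=\bar Y,
\]
and \eqref{Y} gives $\mathbb E\,\bar\delta\le\rho$. Let $\Theta$ be the unitary diagonal matrix whose $j$th diagonal entry is the product of the entries of $\tilde Q$ along the path from $j$ to its root. Then $(I-\tilde Q)^{-1}=\Theta^{-1}T\Theta$, and $R\Theta^{-1}$ satisfies \eqref{R}. By the convexity of the norm, Lemma \ref{forest} and the concavity of the square root,
\[
\|RY\|_{(k)}\le\mathbb E\,\|R\Theta^{-1}T\|_{(k)}\le n+n\sqrt{(b+2)\big(2b+6\lambda+2+4\cdot2^{-b}\rho\big)} .
\]
Take $b:=\lceil\log(\rho/\lambda)\rceil\le\lambda$. The second factor under the root is at most $14\lambda$. Since $8x\le(1+x)^3$ for $x\ge1$, the first one satisfies $b+2\le\log(8\rho/\lambda)\le3\log(1+\rho/\lambda)$. Hence $\|RY\|_{(k)}\le n(1+\sqrt{42}\,F)\le8nF$.
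\end{proof}

For the lower bound we need two lemmas. The first one places a damped ancestor matrix, with repeated rows and columns, inside the inverse of a matrix of $\NN$. In the rest of the paper, $\theta:=1-1/\rho$.

\begin{lemma}\label{embed}
Given a forest on a set $V$, let $T_\theta$ have $(v,j)$ entry $\theta^{|\mathcal P(j)|-|\mathcal P(v)|}$ if $v\in\mathcal P(j)$, and $0$ otherwise. Let $B$ be a $q\times q$ matrix obtained by choosing rows and columns of $T_\theta$, with repetitions allowed. If $n\ge2q+|V|$, then
\[
\sup_{A\in\NN}\|A^{-1}\|_{(k)}\ge\|B\|_{(k)}/\alpha,\qquad k\in N.
\]
\end{lemma}

\begin{proof}
Number $V$ so that children precede their parents. Let $\Pi$ have $(v,j)$ entry $1$ if $v$ is the parent of $j$, and $0$ otherwise. Then $T_\theta=(I-\theta\Pi)^{-1}$ and $B=E_1T_\theta E_2$, where the rows of $E_1$ and the columns of $E_2$ are coordinate vectors. For $K>0$, let
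\[
A:=\begin{pmatrix}(K+\alpha)I_q&0&-KE_1\\0&(K+\alpha)I_q&0\\0&-KE_2&\alpha(I-\theta\Pi)\end{pmatrix}\oplus\alpha I_{n-2q-|V|}.
\]
On the first three groups of indices, $h_i(A)$ equals $K$, $0$ and $0$, respectively, while $h_i(A^T)$ equals $0$, $K$ and at most $\alpha\theta=\alpha-\beta$. So $A\in\NN$. The $(1,2)$ block of $A^{-1}$ is $\big(\frac K{K+\alpha}\big)^2B/\alpha$, and it suffices to let $K\to\infty$.
\end{proof}

\begin{lemma}\label{tensor}
Let $G$ be a $\nu\times\nu$ matrix, let $J:=\one\one^T$ be of order $\nu$, and put $H:=I-J/\nu$ and
\[
B_t:=I^{\otimes(t-1)}\otimes G\otimes J^{\otimes(m-t)},\qquad t=1,\ldots,m.
\]
Given $f_1,\ldots,f_m\ge0$, form $B$ by stacking $c_t$ copies of $f_tB_t$ for each $t$ and then taking $c$ copies of every column. Then
\[
\|B\|_*\ge\sqrt c\;\nu^{m-1}\|GH\|_*\sum_{t=1}^mf_t\sqrt{c_t}.
\]
\end{lemma}

\begin{proof}
We have $\|B\|_*=\sqrt c\,\|\hat B\|_*$, where $\hat B$ is the stack of the $m$ matrices $f_t\sqrt{c_t}B_t$. Let $P_t$ be the coordinate projection onto its $t$th block of rows. The matrices $H_t:=I^{\otimes(t-1)}\otimes H\otimes(J/\nu)^{\otimes(m-t)}$ are mutually orthogonal projections. The average of $(\sum_t\zeta_tP_t)\hat B(\sum_t\zeta_tH_t)$ over $\zeta\in\{-1,1\}^m$ is $\sum_tP_t\hat BH_t$. Hence
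\[
\|\hat B\|_*\ge\Big\|\sum_tP_t\hat BH_t\Big\|_*=\sum_tf_t\sqrt{c_t}\,\|B_tH_t\|_* .
\]
Finally, $B_tH_t=I^{\otimes(t-1)}\otimes GH\otimes J^{\otimes(m-t)}$ has trace norm $\nu^{m-1}\|GH\|_*$.
\end{proof}

\begin{proof}[Proof of the lower bound of Theorem \ref{kyfan}]
If $F\le8$, the bound follows from Theorem \ref{sharp}. Assume that $F>8$. Put $\eta:=\min\{\rho,k\}$ and $g:=\log(1+\eta/\lambda)\le\lambda$. Since $F^2=\lambda g\le\min\{\lambda^2,\eta/\ln2\}$, we have $\lambda>8$ and $\eta>44$.

{\it Step 1: parameters.} We choose positive integers $b$, $m$ and $\nu:=2^b$ such that
\begin{equation}\label{par}
bm\le\lambda/4,\qquad m\nu\le\eta,\qquad mb^2\ge F^2/64 .
\end{equation}
If $\eta\le\lambda$, take $b:=1$ and $m:=\lfloor\eta/4\rfloor\ge\eta/8$. If $\eta>\lambda$, take $b:=\lceil g/8\rceil\le\lambda/4$ and $m:=\lfloor\lambda/(4b)\rfloor\ge\lambda/(8b)$. In this second case $mb^2\ge\lambda g/64$ and $m\nu\le(\lambda/4)2^{g+1}=(\lambda+\eta)/2\le\eta$. So \eqref{par} holds in both cases, and it implies
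\begin{equation}\label{size}
3m\nu^m\le4^m\nu^m\le2^{3bm}\le2^{\lambda-1}=k\le n .
\end{equation}

{\it Step 2: the tree.} Let $V$ be the set of words of lengths $1,\ldots,m$ over $\{1,\ldots,\nu\}$, so that $|V|\le m\nu^m$. The root is the one-letter word $\nu$. The parent of any other word is obtained by adding $1$ to its last letter if that letter is less than $\nu$, and by deleting it otherwise. Then $|\mathcal P(v)|\le m\nu\le\rho$ for all $v$.

If $x$ and $y$ have length $m$, the prefix $(y_1,\ldots,y_t)$ belongs to $\mathcal P(x)$ if and only if $x_i=y_i$ for $i<t$ and $x_t\le y_t$. So the corresponding entries of the ancestor matrix $T$, indexed by $(y,x)$, form the matrix $B_t$ of Lemma \ref{tensor}, with $G$ the lower triangular matrix of ones.

This matrix $G$ maps the vectors with zero sum onto the vectors with zero last entry. The inverse map takes consecutive differences, and its Gram matrix is ${\rm tridiag}(-1,2,-1)$ of order $\nu-1$. Consequently,
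\[
\|GH\|_*=\sum_{i=1}^{\nu-1}\frac1{2\sin(i\pi/(2\nu))}\ge\frac\nu\pi\ln\nu .
\]

{\it Step 3: the estimate.} Let $a:=\lfloor n/(3m\nu^m)\rfloor$ and $q:=am\nu^m$. By \eqref{size}, $a\ge1$, $q\ge n/6$ and $2q+|V|\le n$. Lemma \ref{tensor}, with $f_t=1$, $c_t=a$ and $c=am$, provides a $q\times q$ matrix $B'$, formed from rows and columns of $T$, such that
\[
\|B'\|_*\ge\frac{q\sqrt m\,\ln\nu}\pi\ge\frac{\ln2}{48\pi}\,nF .
\]
Let $B$ be formed from the same rows and columns of $T_\theta$. We have $T=WT_\theta W^{-1}$ for $W:={\rm diag}(\theta^{|\mathcal P(v)|})_{v\in V}$, whose diagonal entries lie in $[\theta^\rho,\theta]$. Hence
\[
\|B\|_*\ge\theta^{\rho-1}\|B'\|_*\ge\|B'\|_*/e.
\]
The matrix $B$ has at most $\nu^m\le k$ distinct columns, and so $\|B\|_{(k)}=\|B\|_*$. Lemma \ref{embed} and $48\pi e/\ln2<600$ finish the proof.
\end{proof}

For $k=n$, Theorem \ref{kyfan} gives the order of the least harmonic mean of the singular values on $\NN$. It is $\sqrt{\alpha\beta}$ when $\rho\le\log(2n)$, and $\alpha/\log(2n)$ when $\rho\ge n$. For bounds that do not depend on $n$, a simpler forest shows that Theorem \ref{harm} is optimal within a factor $2\sqrt2$.

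\begin{theorem}\label{free}
For all $\alpha\ge\beta>0$,
\[
\sqrt{\alpha\beta}\le\inf_{n\ge1}\ \inf_{A\in\NN}\frac n{\|A^{-1}\|_*}\le2\sqrt{\beta(2\alpha-\beta)}<2\sqrt2\,\sqrt{\alpha\beta}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{harm} and Corollary \ref{equal}, it suffices to prove the second inequality for $\alpha>\beta$. Let $V$ be again the set of words of lengths $1,\ldots,m$ over $\{1,\ldots,\nu\}$. Now the words of length $1$ are roots, and the parent of any other word is obtained by deleting its last letter. For $x,y$ of length $m$, the entries of $T_\theta$ in the rows $(y_1,\ldots,y_t)$ and the columns $x$ form the matrix $\theta^{m-t}B_t$, with $G=I$. Note that $\|H\|_*=\nu-1$.

For $C>0$, take $c_t:=\lceil C\theta^{2(m-t)}\rceil$, $c:=\sum_tc_t$ and $n:=(2c+m)\nu^m$. Lemmas \ref{embed} and \ref{tensor} give
\[
\sup_{A\in\NN}\frac{\alpha\|A^{-1}\|_*}n\ge\Big(1-\frac1\nu\Big)\frac{\sqrt c}{2c+m}\sum_{t=1}^m\theta^{m-t}\sqrt{c_t}.
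\]
As $C,\nu\to\infty$, the right-hand side tends to $\frac12(\sum_{t=0}^{m-1}\theta^{2t})^{1/2}$. As $m\to\infty$, this tends to $\frac12(1-\theta^2)^{-1/2}=\alpha/(2\sqrt{\beta(2\alpha-\beta)})$.
\end{proof}

Theorem \ref{sharp} and the optimality statements of Corollary \ref{equal} are exact. We have not determined the best constants in Theorems \ref{kth}, \ref{kyfan} and \ref{free}. In particular, we do not know whether $\sigma_{n-k+1}(A)\ge k\alpha/n$ holds for all $k$ and all $A\in\NN$ when $\alpha>\beta$.

\end{document}
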